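# Short Proofs of the Kimber–Long Bounds for On-line Learning of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimber and Long showed that no on-line learner for 1-Lipschitz functions on $[0,1]$ has bounded total absolute error, while linear interpolation has total squared error at most 1, even if only the 2-norm of the derivative is bounded by 1. We give short, self-contained proofs of both facts. For the first, an adversary fixes all the slopes of the target in advance and then merely reorders them. The second is one application of Bessel's inequality.

## 1 Introduction

This note concerns the following learning problem, studied by Kimber and Long [7]. A target $f:[0,1]\to\mathbf R$ is chosen from a known class $\mathcal F$. On trial $t$, a deterministic algorithm $A$ is shown a point $x_t\in[0,1]$, guesses a value $\hat y_t$, and is told $f(x_t)$. The first guess is free. For $p\ge1$ and $\sigma=(x_1,\dots,x_m)$, put

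$$L_p(A,f,\sigma)=\sum_{t=2}^m|\hat y_t-f(x_t)|^p .$$

Write $L_p(A,\mathcal F)$ for the supremum of this over $f\in\mathcal F$ and finite sequences $\sigma$, and put

$$\mathrm{opt}_p(\mathcal F)=\inf_A L_p(A,\mathcal F).$$

For $1\le q\le\infty$, the class $\mathcal F_q$ consists of the continuous functions that are twice differentiable off a finite set and satisfy $\|f'\|_q\le1$. These classes shrink as $q$ grows. Our lower bounds use piecewise linear targets, and the only regularity our upper bounds need is $f(b)-f(a)=\int_a^b f'$. So the proofs apply equally to the absolutely continuous versions of the classes.

Kimber and Long single out two main results. The negative one [7, Theorem 6] is

$$\mathrm{opt}_1(\mathcal F_\infty)=\infty .$$

The positive one [7, Theorems 11 and 12] is that linear interpolation has total squared error at most 1 on $\mathcal F_2$, and that this is optimal. We prove these in Sections 2 and 3, and obtain $\mathrm{opt}_p(\mathcal F_q)$ for all six pairs with $p\in\{1,2\}$ and $q\in\{1,2,\infty\}$. The only tools assumed are the inequalities of Hölder and Bessel. Sections 4 and 5, which are not needed for the main results, recover the remaining bounds of [7] in a few more lines.

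The principal simplification is in the negative result. The original proof introduces a two-parameter family of learning problems and, after five lemmas, bounds the value of one of them in terms of itself. Long [9] found a quantitative proof, which was adapted to other losses by Geneson [4] and Geneson and Zhou [5]. There the adversary perturbs the current interpolant at dyadic midpoints by carefully chosen amounts. It must skip any perturbation that would make a slope too large, and an inductive estimate of $\int(g')^2$ for auxiliary interpolants $g$ shows that not too many are skipped. The result also appears as the one-dimensional critical case in the work of Doron-Arad, Mehalel and Mossel [2] on Lipschitz functions of several variables.

In [7, 9, 4, 5] the adversary creates slopes as it goes, and the work lies in showing that it does not run out of room. Our adversary only permutes slopes, so the constraint on $f'$ holds automatically. There is no recurrence, step size, stopping rule or potential function. The same adversary handles $\mathcal F_\infty$, $\mathcal F_2$ and $\mathcal F_1$.

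We have not seen this adversary used before, but the other ingredients are borrowed. The dyadic order of the queries is that of [7, Theorem 21]. The initial slopes are given by the majority function, whose correlation with a sum of random signs is a textbook quantity [11]. Pairing a bounded function with such a sum is also the idea of De Meyer's proof [1] of the Mertens–Zamir theorem [10] on the variation of bounded martingales.

For the positive result the gain is more modest. Hilbert space methods for this problem go back to Faber and Mycielski [3], who first proved $\mathrm{opt}_2(\mathcal F_2)\le1$, with another algorithm. The orthogonality we use is a known feature of minimum-norm interpolation (see Liang and Recht [8]), and the orthogonal functions are essentially unbalanced Haar functions [6]. Writing them down explicitly removes both lemmas on which the proof in [7] rests: the variational property of the interpolant, and the calculation of its change in energy.

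## 2 The negative results

For $j\ge1$, the *intervals of stage $j$* are the $2^{j-1}$ half-open intervals of equal length that partition $[0,1)$. Let

$$r_j(x)=(-1)^{\lfloor 2^jx\rfloor},\qquad R_n=r_1+\cdots+r_n .$$

Thus $r_j$ has period $2^{1-j}$, and equals $+1$ on the left half and $-1$ on the right half of each interval of stage $j$. With $n\ge 1$ fixed, the *cells* are the $2^n$ intervals $[k2^{-n},(k+1)2^{-n})$ in $[0,1)$. Integrals without limits are over $[0,1]$.

**Lemma 1** *Let $h:[0,1)\to\mathbf R$ be constant on each cell. For every algorithm $A$, there are a sequence $\sigma$ of $2^n$ points and a continuous piecewise linear $f$, whose slopes on the cells are a permutation of the values of $h$ on the cells, such that*

$$L_1(A,f,\sigma)\ge\frac12\int hR_n .$$

**Proof:** The adversary keeps a step function $g$, initially $h$, and answers according to $f(x)=\int_0^xg$. It spends the free trial on the point $0$. Then, for $j=1,\dots,n$ in turn, it presents the midpoint of each interval $I$ of stage $j$. After hearing the guess, it either leaves $g$ alone or *exchanges the two halves of $g$ on $I$*, translating each onto the other.

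An exchange changes the value of $f$ at the midpoint by $-\int_I gr_j$. It does not change $f$ outside the interior of $I$, and this interior contains no earlier query. So both options agree with all earlier answers, and the adversary takes one that makes the error at least

$$\frac12\left|\int_I gr_j\right|. \tag{1}$$

The intervals of stage $j$ are disjoint, so the errors in that stage total at least $\frac12\int gr_j$, with $g$ as it was when the stage began. Every exchange in an earlier stage translated pieces of $g$ by multiples of $2^{1-j}$, the period of $r_j$. Hence $\int gr_j=\int hr_j$. Summing over $j$ gives the bound.

The final $f$ agrees with every answer, so $A$ makes these same errors when $f$ is the target from the start. Its slopes are as claimed because exchanges permute cells. ∎

It remains to choose the slopes.

**Theorem 2 ([7])** $\mathrm{opt}_1(\mathcal F_\infty)=\infty$.

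**Proof:** Take $h=\operatorname{sign}R_n$ in Lemma 1. Then $f\in\mathcal F_\infty$, and the loss is at least $\frac12\int|R_n|$. For uniformly distributed $x$, the $r_j(x)$ are independent fair signs, so $\int R_n^2=n$ and $\int R_n^4=3n^2-2n$. By Hölder's inequality,

$$n^3=\left(\int R_n^2\right)^3\le\left(\int|R_n|\right)^2\int R_n^4\le3n^2\left(\int|R_n|\right)^2 .$$

The loss is therefore at least $\sqrt{n/12}$, and $n$ is arbitrary. ∎

Every $\mathcal F_q$ contains $\mathcal F_\infty$, which gives the next statement.

**Corollary 3 ([7])** *For $1\le q\le\infty$, $\mathrm{opt}_1(\mathcal F_q)=\infty$.*

With another choice of $h$, the adversary turns into the binary search that Kimber and Long use for $\mathcal F_1$.

**Theorem 4 ([7])** *For every $p\ge1$, $\mathrm{opt}_p(\mathcal F_1)=\infty$.*

**Proof:** Run the adversary of Lemma 1 with $h$ equal to $2^n$ on one cell and $0$ elsewhere, so that $f\in\mathcal F_1$. In each stage, (1) equals $1/2$ for the interval containing the nonzero cell. Thus $L_p(A,f,\sigma)\ge n2^{-p}$, and $n$ is arbitrary. ∎

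## 3 The positive results

The algorithm LININT of [7] guesses $0$ on the first trial. Afterwards, if $x_t$ has been seen before, it repeats the known value. If $x_t$ is new and has earlier points on both sides, it interpolates linearly between the nearest one on each side. Otherwise it guesses the value at the nearest earlier point.

A repeated point costs LININT nothing and does not affect its later guesses. In all upper bounds we therefore take the $x_t$ to be distinct. Write $e_t=|\hat y_t-f(x_t)|$ for LININT's errors.

**Theorem 5 ([7])** $L_2(\mathrm{LININT},\mathcal F_2)\le1$.

**Proof:** Fix $f\in\mathcal F_2$ and $x_1,\dots,x_m$. For each $t\ge2$ we define an open interval $I_t$, containing no earlier point, and a step function $\varphi_t$ that vanishes off $I_t$ and satisfies $e_t=|\int f'\varphi_t|$.

If LININT interpolates between $a$ and $b$, where $a<x_t<b$, put

$$I_t=(a,b),\qquad\lambda=\frac{x_t-a}{b-a},\qquad\varphi_t=\mathbf 1_{(a,x_t)}-\lambda\mathbf 1_{(a,b)} .$$

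Then $\int\varphi_t=0$, and

$$\int f'\varphi_t=f(x_t)-f(a)-\lambda\bigl(f(b)-f(a)\bigr)=f(x_t)-\hat y_t .$$

If instead LININT extrapolates, let $I_t$ be the interval between $x_t$ and the nearest earlier point, and put $\varphi_t=\mathbf 1_{I_t}$. Again $e_t=|\int f'\varphi_t|$.

For $2\le s<t$, the function $\varphi_s$ jumps only at points among $x_1,\dots,x_s$ and vanishes outside their convex hull. So it is constant on $I_t$ if trial $t$ interpolates, and zero on $I_t$ if trial $t$ extrapolates. Either way $\int\varphi_s\varphi_t=0$. Since $0<\|\varphi_t\|_2\le\|\varphi_t\|_\infty\le1$, Bessel's inequality gives

$$\sum_{t=2}^me_t^2\le\sum_{t=2}^m\frac{e_t^2}{\|\varphi_t\|_2^2}\le\|f'\|_2^2\le1. \tag{2}$$

∎

**Corollary 6 ([3, 7])** *For every $p\ge2$, $\mathrm{opt}_p(\mathcal F_\infty)=\mathrm{opt}_p(\mathcal F_2)=1$.*

**Proof:** By (2), each $e_t\le1$, so $\sum e_t^p\le\sum e_t^2\le1$. Conversely, on $\sigma=(0,1)$ every algorithm has error at least 1 for one of the targets $x$ and $-x$, both of which lie in $\mathcal F_\infty\subseteq\mathcal F_2$. ∎

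Both main results of [7] are now proved.

## 4 Other loss functions

For $t\ge2$ let $d_t=\min_{s<t}|x_t-x_s|$. In the proof of Theorem 5, $\|\varphi_t\|_2^2$ equals $(x_t-a)(b-x_t)/(b-a)$ when LININT interpolates, and $d_t$ when it extrapolates. In both cases it is at most $d_t$. So (2) contains the following inequality of [7]:

$$\sum_{t=2}^m\frac{e_t^2}{d_t}\le1. \tag{3}$$

A standard packing argument controls the $d_t$.

**Lemma 7** *The $k$th largest of $d_2,\dots,d_m$ is at most $1/k$.*

**Proof:** Suppose that $k$ of them are at least $\delta$. The corresponding points, together with $x_1$, are $k+1$ points of $[0,1]$ at mutual distances at least $\delta$. Hence $k\delta\le1$. ∎

The order of the next bound, and the use of Hölder's inequality to obtain it, are due to Geneson [4].

**Theorem 8** *For $0<\epsilon<1$,*

$$\mathrm{opt}_{1+\epsilon}(\mathcal F_\infty)\le\mathrm{opt}_{1+\epsilon}(\mathcal F_2)\le\epsilon^{-1/2}.$$

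**Proof:** Let $p=1+\epsilon$ and $\alpha=p/(2-p)>1$. By Lemma 7,

$$\sum_td_t^\alpha\le\sum_{k\ge1}k^{-\alpha}\le\frac{\alpha}{\alpha-1}=\frac{1+\epsilon}{2\epsilon}\le\frac1\epsilon .$$

Hölder's inequality and (3) now give

$$\sum_te_t^p\le\left(\sum_t\frac{e_t^2}{d_t}\right)^{p/2}\left(\sum_td_t^\alpha\right)^{1-p/2}\le\epsilon^{-(1-\epsilon)/2}\le\epsilon^{-1/2}.$$

∎

In this range $\epsilon^{-1/2}\le1+1/(2\epsilon)\le1+1/(2^{1+\epsilon}-2)$. Thus Theorem 8 and Corollary 6 imply Theorems 16 and 17 of [7].

## 5 Trial sequences of bounded length

Let $\mathrm{opt}_1(\mathcal F,m)$ be defined like $\mathrm{opt}_1(\mathcal F)$, with $\sigma$ restricted to length $m$. The following implies Theorems 19–21 of [7]. It also recovers Long's theorem [9] that $\mathrm{opt}_1(\mathcal F_q,m)=\Theta(\sqrt{\log m})$ for $q\ge2$, though not his sharp constant in the upper bound.

**Theorem 9** *Let $m\ge2$ and $n=\lfloor\log_2m\rfloor$. Then*

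$$\sqrt{n/12}\le\mathrm{opt}_1(\mathcal F_\infty,m)\le\mathrm{opt}_1(\mathcal F_2,m)\le\sqrt{1+\ln m},$$

*and $\mathrm{opt}_1(\mathcal F_2,m)\ge\sqrt n/2$.*

**Proof:** The adversary of Lemma 1 uses $2^n\le m$ trials, and can fill out the sequence by repeating a point. So the proof of Theorem 2 gives the lower bound for $\mathcal F_\infty$. For $\mathcal F_2$, take $h=R_n/\sqrt n$. Then $\|f'\|_2=\|h\|_2=1$ and $\frac12\int hR_n=\sqrt n/2$.

For the upper bound, the Cauchy–Schwarz inequality, (3) and Lemma 7 give

$$\left(\sum_te_t\right)^2\le\sum_td_t\le\sum_{k=1}^{m-1}\frac1k\le1+\ln m .$$

∎
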